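# A SHORT PROOF OF THE LAW OF THE ITERATED LOGARITHM FOR THE NEIGHBOR-TYPE REGRESSION ESTIMATOR

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, elementary proof of Hong's law of the iterated logarithm for Yang's rank-based estimator of $m(x)=E(Y|X=x)$ at almost every point. It assumes that $X$ has a continuous distribution function, that $E|Y|^3<\infty$, that the kernel is Lipschitz with compact support, and that the bandwidth $h\to0$ changes slowly and satisfies $nh/(\log n)^3\to\infty$. These conditions are weaker than Hong's, when the derivative of the kernel is understood to be bounded, as it is in Hong's proof. We also show that this understanding cannot simply be dropped.

## § 1. Introduction and Background

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be independent and identically distributed pairs of real random variables with $E|Y|<\infty$. Write $F$ for the distribution function of $X$ and $F_n$ for the empirical distribution function of $X_1,\dots,X_n$. The quantity to be estimated is $m(x)=E(Y|X=x)$.

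The kernel estimator of Nadaraya [10] and Watson [15] weights each $Y_i$ by the distance from $X_i$ to $x$. Its law of the iterated logarithm (LIL) is due to Härdle [5], following Hall's work [4] on densities. Yang [16] measured distance in ranks instead. For a kernel $K$ and bandwidths $h=h_n>0$, this gives

$$m_n(x)=\frac1{nh}\sum_{i=1}^nY_iK\Big(\frac{F_n(x)-F_n(X_i)}h\Big)\tag{1}$$

and its normalized version

$$\hat m_n(x)=m_n(x)\Big/\frac1{nh}\sum_{i=1}^nK\Big(\frac{F_n(x)-F_n(X_i)}h\Big).\tag{2}$$

Stute [14] proved asymptotic normality, and Horváth and Yandell [7] obtained a functional LIL for the associated conditional empirical process. Hong [6] proved the LIL for (1) and (2) at almost every point, with no density for $X$ and no smoothness of $m$.

Hong's proof is the only one of that theorem known to us. It expands $K$ to second order and estimates the resulting terms through six lemmas. It relies on truncation, the Bernstein and Chen–Zhao inequalities, the Chung–Smirnov LIL, a blocking argument of Ralescu and Puri, and Härdle's LIL.

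The proof below uses none of these tools. It rests on one observation: as a function of the design point, the rank weight is $K$ composed with a monotone map, so its total variation is at most that of $K$. A single oscillation bound then controls the ranks, replaces the random weights by deterministic ones, and freezes the bandwidth on blocks of indices. What remains is a sum of independent variables, which we compare with a normal variable.

The individual devices are classical. The route from an error bound in the central limit theorem to the LIL is due to Petrov [11], and Pinsky [12] based it on the replacement method of Lindeberg [9]. Symmetrization, and the use of equicontinuity to remove a random index, are standard in empirical process theory [13]. Our Lemma 2 is a crude relative of the compact LILs for local empirical processes in [1, 2, 3], and we prove it directly. The restriction to Lebesgue points is as in [6, 14].

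## § 2. The LIL and Pointwise Rates

Put

$$\tilde m_n(x_0)=h^{-1}E\Big[YK\Big(\frac{F(x_0)-F(X)}h\Big)\Big],\qquad b=\int K,\qquad \sigma^2=\operatorname{Var}(Y|X=x_0)\int K^2 .$$

**Theorem 1.** *Let $F$ be continuous and $E|Y|^3<\infty$. Let $K$ be Lipschitz on $\mathbb R$ and vanish outside $(-1,1)$. Suppose that*

i) $h\to0$ *and* $nh/(\log n)^3\to\infty$,

ii) $\displaystyle\lim_{\varepsilon\to0}\limsup_{n\to\infty}\sup_{|l-n|\le\varepsilon n}|h_l/h_n-1|=0$.

*Then for $F$-almost every $x_0$,*

$$\limsup_{n\to\infty}\pm\Big(\frac{nh}{2\log\log n}\Big)^{1/2}\big(m_n(x_0)-\tilde m_n(x_0)\big)=\sigma\quad\text{a.s.},\tag{3}$$

*and, if $b\ne0$,*

$$\limsup_{n\to\infty}\pm\Big(\frac{nh}{2\log\log n}\Big)^{1/2}\big(\hat m_n(x_0)-\tilde m_n(x_0)/b\big)=\sigma/|b|\quad\text{a.s.}\tag{4}$$

The proof is given in § 3. We first check that this contains the main theorem of [6].

**Theorem 2** (Hong [6, Theorem 1]). *Let $F$ be continuous. Let $K$ vanish outside $(-1,1)$, be twice continuously differentiable inside with $K'$ bounded, and tend to $0$ at $\pm1$. Suppose that* ii) *holds, that $h\to0$ and $nh^3/\log\log n\to\infty$, and that*

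$$\sum_{n\ge3}\frac{h_n}{\log\log n}\,EY^2I_{(|Y|\ge a_n)}<\infty\quad\text{for some } a_n=o\Big(\frac{(nh^{-1}\log\log n)^{1/2}}{(\log n)^2}\Big).\tag{5}$$

*Then the conclusions of Theorem 1 hold.*

Two points of wording differ from [6]. The constant in (4) is printed there as $\sigma/b$, which presumes $b>0$. Also, the boundedness of $K'$ is not listed in the statement there, but it is used explicitly in the proof (see Lemma 3 of [6]). Remark 1 below shows that the statement is false if $K'$ is left unrestricted.

*Proof.* The kernel is Lipschitz, and i) holds because $h\ge n^{-1/3}$ eventually. It remains to show that $E|Y|^3<\infty$. Let $t_n=n^{2/3}/\log n$. For all $n$ from some $n_0$ on,

$$a_n\le t_n,\qquad 0<t_{n+1}-t_n\le n^{-1/3}/\log n\le h_n/\log\log n .$$

Hence

$$\sum_{n\ge n_0}\frac{h_n}{\log\log n}I_{(|Y|\ge a_n)}\ \ge\ \sum_{n\ge n_0}(t_{n+1}-t_n)I_{(|Y|\ge t_n)}\ \ge\ (|Y|-t_{n_0})^+ .$$

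Multiplying by $Y^2$ and taking expectations, we obtain $E|Y|^3<\infty$ from (5). ∎

Exact rates follow as in [6]. Let $S(v)=E(Y|F(X)=v)$, and let $u=F(x_0)\in(0,1)$, where $x_0$ satisfies (3), (4) and $S(u)=m(x_0)$. Suppose that $S$ is $r$ times continuously differentiable near $u$, that $b=1$, that $\int t^jK(t)\,dt=0$ for $1\le j<r$, and that $nh^{2r+1}/\log\log n\to a<\infty$. Apply Taylor's formula to $\tilde m_n(x_0)=\int S(u-ht)K(t)\,dt$. It shows that, if both estimators are centered at $m(x_0)$, the upper limits in (3) and (4) become

$$\sigma\pm\frac{(-1)^r}{r!}\Big(\frac a2\Big)^{1/2}S^{(r)}(u)\int t^rK(t)\,dt .$$

## § 3. Lemmas and Proof of Theorem 1

We use three textbook inequalities (see [8, 9, 13]).

**Lindeberg's inequality.** Let $T$ be a finite sum of independent centered variables whose third absolute moments have sum $\beta$. Let $\Gamma$ be centered normal with the same variance as $T$. Then, with an absolute constant $C$, for all real $x$,

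$$P\{\Gamma>x+1\}-C\beta\le P\{T>x\}\le P\{\Gamma>x-1\}+C\beta .$$

(Replacing the summands by normal ones, one at a time, gives $|Ef(T)-Ef(\Gamma)|\le\|f'''\|_\infty\beta$. Take for $f$ a smooth step.)

**The Lévy and Ottaviani inequalities.** Let $T_1,\dots,T_n$ be the partial sums of independent variables. If the summands are symmetric vectors in a finite-dimensional normed space, then

$$P\{\max_j\|T_j\|>x\}\le2P\{\|T_n\|>x\}.$$

If they are real and centered, and $y>0$ satisfies $\operatorname{Var}T_n\le y^2/2$, then

$$P\{\max_jT_j>x+y\}\le2P\{T_n>x\}.$$

**The symmetrization inequality.** Let $\xi,\xi'$ be independent copies of a process with a countable index set, and suppose that $P\{|\xi(t)|\le x\}\ge1/2$ for each $t$. Then

$$P\{\sup|\xi|>3x\}\le2P\{\sup|\xi-\xi'|>2x\}.$$

(Condition on $\xi$ and choose $t$ with $|\xi(t)|>3x$.)

We now pass to the uniform scale. The variables $U=F(X)$ and $U_i=F(X_i)$ are uniform on $(0,1)$, and $X$ is almost surely a function of $U$. If $G_n$ is the empirical distribution function of $U_1,\dots,U_n$, then almost surely $F_n(X_i)=G_n(U_i)$ and $F_n(x_0)=G_n(F(x_0))$.

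For $F$-almost every $x_0$, the point $u=F(x_0)$ lies in $(0,1)$ and is a Lebesgue point of the conditional means of $Y$, $Y^2$ and $|Y|^3$ given $U$, whose values at $u$ are the conditional means given $X=x_0$. Fix such an $x_0$ and put

$$Z=Y-m(x_0),\quad Z_i=Y_i-m(x_0),\quad \mu(v)=E(Z|U=v),\quad \tau^2=\operatorname{Var}(Y|X=x_0).$$

Then, as $\delta\to0$,

$$\int_{u-\delta}^{u+\delta}|\mu(v)|\,dv=o(\delta),\tag{6}$$

$$\int_{u-\delta}^{u+\delta}\big|E(Z^2|U=v)-\tau^2\big|\,dv=o(\delta),\qquad E|Z|^3I_{(|U-u|\le\delta)}=O(\delta).\tag{7}$$

Set $\lambda_n=(2nh_n\log\log n)^{1/2}$, and define a random signed measure $\nu_n$ by

$$\nu_n(f)=\sum_{i=1}^nZ_if(U_i)-n\int_0^1f(v)\mu(v)\,dv .$$

This formula is also used when $f$ depends on the sample. For a function $g$, write $g_n(v)=g((u-v)/h_n)$.

The lemmas use (7) but not (6). They therefore remain valid if $Z$ is multiplied by an independent random sign, or is replaced by the constant $1$ (with $\tau=1$).

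**Lemma 1.** *Let $g$ be a bounded Borel function with compact support. Let $n_k,l_k$ be positive integers with $\log\log n_k\sim\log k$ and $l_k/n_k\to\rho<\infty$. Put $s=\tau(\rho\int g^2)^{1/2}$. Then the series*

$$\sum_kP\{\nu_{l_k}(g_{n_k})>c\lambda_{n_k}\}$$

*converges if $c>s$ and diverges if $c<s$.*

*Proof.* By (7) and Hölder's inequality, the variable $\xi=Zg_n(U)$ satisfies

$$E\xi^2=h\Big(\tau^2\int g^2+o(1)\Big),\qquad E|\xi|^3=O(h),\qquad E\xi=O(h).$$

So the variance of $\nu_{l_k}(g_{n_k})/(n_kh_{n_k})^{1/2}$ tends to $s^2$. By i), the third absolute moments of its summands add up to

$$O\big((n_kh_{n_k})^{-1/2}\big)=O\big((\log n_k)^{-3/2}\big)=O\big(k^{-3/2+o(1)}\big),$$

which is summable in $k$. By Lindeberg's inequality it suffices to consider $P\{\Gamma_k>c(2\log\log n_k)^{1/2}\pm1\}$, where $\Gamma_k$ is centered normal with variance tending to $s^2$.

For $c,s>0$ this probability is $k^{-c^2/s^2+o(1)}$. For $s=0<c$ it is $O(k^{-2})$, and for $c<0$ it does not tend to $0$. The case $c=0<s$ follows by monotonicity in $c$. ∎

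From now on let $n_k=\lfloor e^{k/\log k}\rfloor$ for $k\ge3$, and write $n^*=n_k$ when $n_{k-1}<n\le n_k$. Then $\log\log n_k\sim\log k$ and $n^*\sim n$. By ii),

$$h_{n^*}\sim h_n,\qquad\lambda_{n^*}\sim\lambda_n .\tag{8}$$

**Lemma 2.** *Let $A$ be a bounded interval of length $|A|$, and let $A_n=u+h_{n^*}A$. Then, with $J$ ranging over intervals,*

$$\limsup_{n\to\infty}\lambda_n^{-1}\sup_{J\subset A_n}|\nu_n(J)|\le6\tau|A|^{1/2}\quad\text{a.s.}$$

*Proof.* Fix $c>\tau|A|^{1/2}$ and put $x=c\lambda_{n_k}$. Let $\|\cdot\|$ denote the supremum of the absolute value of a measure over the initial segments of $A_{n_k}$. Countably many segments suffice to compute it. Take independent random signs $\epsilon_i$, independent of the sample, and put $\nu_n^\circ(J)=\sum_{i\le n}\epsilon_iZ_iI_J(U_i)$. We claim that for large $k$,

$$\begin{aligned}P\Big\{\max_{n\le n_k}\|\nu_n\|>3x\Big\}&\le4P\Big\{\max_{n\le n_k}\|\nu_n^\circ\|>x\Big\}\\&\le8P\{\|\nu_{n_k}^\circ\|>x\}\le16P\{|\nu_{n_k}^\circ(A_{n_k})|>x\}.\end{aligned}$$

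For $n\le n_k$ and $J\subset A_{n_k}$, the variance of $\nu_n(J)$ is uniformly $O(n_kh_{n_k})=o(x^2)$. So the symmetrization inequality applies with index $(n,J)$. The difference of two independent copies of $(\nu_n)$ has the same law as the difference of two copies of $(\nu_n^\circ)$ that share their signs. This gives the first inequality.

The other two are Lévy's inequality, conditionally on the sample. It is applied first with the summands in the order of $i$, and then with those for which $U_i\in A_{n_k}$ in the order of $U_i$.

The last probability is summable in $k$, by Lemma 1 for the variables $\epsilon_iZ_i$ and by symmetry. Every subinterval of $A_{n_k}$ is a difference of two initial segments. The Borel–Cantelli lemma and (8) now bound the upper limit by $6c$. ∎

Write $W_n=(u-2h_{n^*},\,u+2h_{n^*}]$, and let $V(f)$ be the total variation of $f$.

**Lemma 3.** *Let $f_n$ be right-continuous functions, which may depend on the sample. Suppose that, almost surely, $f_n$ vanishes outside $W_n$ for large $n$, $\|f_n\|_\infty\to0$, and $V(f_n)$ is bounded. Then $\nu_n(f_n)=o(\lambda_n)$ a.s.*

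*Proof.* Cut $W_n$ into $p$ equal cells, and let $\omega_n$ be the supremum of $|\nu_n(J)|$ over intervals $J$ contained in a single cell. On a cell $(y,z]$, Fubini's theorem gives

$$\int_{(y,z]}f_n\,d\nu_n=f_n(y)\,\nu_n((y,z])+\int_{(y,z]}\nu_n([v,z])\,df_n(v).$$

Summing over the cells,

$$|\nu_n(f_n)|\le\big(p\|f_n\|_\infty+V(f_n)\big)\,\omega_n .$$

By Lemma 2, almost surely $\limsup\omega_n/\lambda_n\le12\tau p^{-1/2}$ for every $p$. Let $n\to\infty$ and then $p\to\infty$. ∎

**Proof of Theorem 1.** The estimates below hold almost surely for large $n$. We compare the rank weight with the deterministic weight:

$$w_n(v)=K\Big(\frac{G_n(u)-G_n(v)}h\Big),\qquad K_n(v)=K\Big(\frac{u-v}h\Big).$$

*Step 1. Replacing the weights.* Lemma 2 with $Z\equiv1$ and $A=(-2,2]$ gives

$$\sup_{v\in\overline W_n}|G_n(u)-G_n(v)-(u-v)|=O(\lambda_n/n)=o(h).$$

In particular $|G_n(u)-G_n(v)|>h$ at both ends of $W_n$. As $G_n$ is monotone, $w_n$ vanishes outside $W_n$, and so do $K_n$ and $K_{n^*}$. The Lipschitz property and (8) yield

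$$\|w_n-K_n\|_\infty=O\big(\lambda_n/(nh)\big)=o(1),\qquad\|K_n-K_{n^*}\|_\infty=o(1).\tag{9}$$

Each of $w_n,K_n,K_{n^*}$ is $K$ composed with a right-continuous monotone function, so its variation is at most $V(K)$. Lemma 3 therefore gives

$$\nu_n(w_n)=\nu_n(K_n)+o(\lambda_n)=\nu_n(K_{n^*})+o(\lambda_n).\tag{10}$$

*Step 2. Centering.* The numbers $nG_n(U_i)$ are a permutation of $1,\dots,n$. Also $nG_n(u)$ is an integer and $G_n(u)\to u\in(0,1)$. Hence the total weight is a Riemann sum:

$$\sum_{i=1}^nw_n(U_i)=\sum_{j\in\mathbb Z}K\Big(\frac j{nh}\Big)=nhb+O(1).\tag{11}$$

Since $\int_0^1K_n=hb$, substituting $Y=Z+m(x_0)$ gives

$$nh\big(m_n(x_0)-\tilde m_n(x_0)\big)=\nu_n(w_n)+n\int_{W_n}(w_n-K_n)\mu\,dv+O(1).\tag{12}$$

By (9) and (6), the middle term is $n\cdot O(\lambda_n/(nh))\cdot o(h)=o(\lambda_n)$. In view of (10), and since $K$ may be replaced by $-K$, (3) will follow from

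$$\limsup_{n\to\infty}\nu_n(K_{n^*})/\lambda_n\le\sigma\le\limsup_{n\to\infty}\nu_n(K_n)/\lambda_n\quad\text{a.s.}\tag{13}$$

*Step 3. The upper bound.* Let $c>\sigma$ and $\varepsilon>0$. The variance of $\nu_{n_k}(K_{n_k})$ is $o(\lambda_{n_k}^2)$, so for large $k$ Ottaviani's inequality gives

$$P\Big\{\max_{n\le n_k}\nu_n(K_{n_k})>(c+\varepsilon)\lambda_{n_k}\Big\}\le2P\{\nu_{n_k}(K_{n_k})>c\lambda_{n_k}\}.$$

This is summable by Lemma 1. The Borel–Cantelli lemma and (8) give the first half of (13).

*Step 4. The lower bound.* Take the subsequence $k!$, for which $\log\log k!\sim\log k$, and write

$$\nu_{k!}(K_{k!})=\nu_{(k-1)!}(K_{k!})+D_k .$$

The first term is $o(\lambda_{k!})$, by Lemma 1 with $\rho=0$ and $g=\pm K$. The $D_k$ involve disjoint blocks of observations, so they are independent, and $D_k$ has the law of $\nu_{k!-(k-1)!}(K_{k!})$. Lemma 1 with $\rho=1$ and the second Borel–Cantelli lemma give $\limsup D_k/\lambda_{k!}\ge\sigma$. This proves (13), and hence (3).

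Finally, $\tilde m_n(x_0)$ is bounded by (6), and so $m_n(x_0)$ is bounded by (3). If $b\ne0$, then (11) gives $\hat m_n(x_0)=m_n(x_0)/b+O(1/(nh))$. Thus (4) follows from (3). ∎

We close with two remarks on the kernel. Neither is needed above.

**Remark 1.** Theorem 2 is false if the bound on $K'$ is deleted. Take $Y\equiv1$, $h=n^{-1/4}$ and $a_n=2$, and put $N=nh$. Then $\sigma=0$, and by the first equality in (11), assertion (3) says that

$$L_n(K)=\Big(\frac N{\log\log n}\Big)^{1/2}\Big(\frac1N\sum_{j\in\mathbb Z}K(j/N)-\int K\Big)\to0 .$$

Consider the Fréchet space of continuous functions that vanish outside $(-1,1)$ and are $C^2$ inside, with seminorms $\|K\|_\infty+\sup_{|t|\le\alpha}|K''(t)|$, $0<\alpha<1$. If $L_n(K)$ were bounded for each $K$ in this space, the Banach–Steinhaus theorem would bound all the $L_n$ by a multiple of one seminorm, say that with index $\alpha$.

Choose a smooth $\varphi\ge0$, not identically zero, with compact support in $(\alpha,1)$. The functions $\varphi(t)\cos(2\pi Nt)$ are bounded in that seminorm. Their Riemann sums tend to $\int\varphi>0$ while their integrals tend to $0$, so the values of $L_n$ on them tend to infinity. This is a contradiction, so $L_n(K)$ is unbounded for some $K$.

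One can even take $K>0$ on $(-1,1)$. Add a unimodal member of the space that exceeds $|K|$ there; this changes $L_n$ by $o(1)$.

**Remark 2.** Some growth of $K'$ is harmless. Theorem 1 remains true if the Lipschitz condition is replaced by absolute continuity on $\mathbb R$ with $K'\in L^{3/2}$. This admits $(1-t^2)_+^\gamma$ for every $\gamma>1/3$.

Indeed, uniform continuity and bounded variation suffice everywhere except for the middle term of (12). There we have

$$|(w_n-K_n)(u-ht)|\le\int_{-\theta_n}^{\theta_n}|K'(t+s)|\,ds,\qquad\theta_n=O\big(\lambda_n/(nh)\big).$$

By Fubini's theorem and Hölder's inequality, that term is at most

$$2nh\theta_n\|K'\|_{3/2}\Big(\int_{-3}^3|\mu(u-ht)|^3dt\Big)^{1/3}.$$

This is $o(\lambda_n)$ for almost every $u$, by the $L^3$ form of Lebesgue's differentiation theorem.
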